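\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{Convergence or breakdown of sparse secant updates in a quasi-Newton conditional gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which sparse secant updates make the inexact quasi-Newton conditional gradient method of Gon\c calves and Oliveira locally convergent. A smooth update of rows of length at least three does so if and only if it is, to first order in the secant residual, a least-change update for a Hessian metric. The convergence is then superlinear when the tolerances tend to zero. Any other update produces singular matrices from arbitrarily good starts, even on a linear system with exact linear solves. At an interior root, the Bogle--Perkins update is locally convergent exactly when no Jacobian entry in the sparsity pattern vanishes. We also find all stable rank-one updates of blocks with several rows.
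\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be open, let $C\subset\Omega$ be convex and compact, and let $F:\Omega\to\R^n$ be continuously differentiable. We are concerned with the system
\begin{equation}\label{prob}
F(x)=0,\quad x\in C.
\end{equation}
A quasi-Newton method replaces the Jacobian by a matrix $M_k$, which is corrected after each step so that the secant equation holds. For sparse problems this is usually done row by row. Let $b$ collect the free entries of a row, let $p$ be the matching part of the step, and let $z$ be the change in the corresponding component of $F$. A typical correction is
\begin{equation}\label{row}
b^+=b+(z-\ip bp)\frac{Wp}{\ip p{Wp}}.
\end{equation}
The choice $W=I$ gives Schubert's update \cite{Schubert,Broyden71}. The choice $W=\diag(b_j^2)$ minimizes the relative change of the entries and gives the scale-invariant update of Bogle and Perkins \cite{BP}.

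The Newton conditional gradient method for \eqref{prob} was introduced in \cite{GM} and made inexact in \cite{GO1}. Gon\c calves and Oliveira \cite{GO} added a linesearch based on \cite{MPT} and obtained the global inexact quasi-Newton conditional gradient (GIQN-CondG) method. Their analysis assumes that the matrices $M_k$ have uniformly bounded inverses. Their experiments use the two updates above with periodic restarts, and the assumption is not verified for either of them. We ask \emph{which secant updates deliver this assumption, at least near a regular root}.

The classical sufficient condition is bounded deterioration \cite{BDM}. It applies to Schubert's update \cite{Marwil}, to Broyden's update with inexact projections \cite{ACSS}, and to least-change updates whose norm is fixed or settles down with the iterates \cite{DW,Martinez}. The Bogle--Perkins norm depends instead on $M_k$, which need not approach the Jacobian. We are not aware of a convergence theorem for that update, or of a converse to this theory for nonsymmetric updates.

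We prove that a smooth update of rows of length at least three makes the method locally convergent if and only if it agrees to first order with \eqref{row} for $W=\nabla^2\phi(b)^{-1}$, where $\phi$ is a convex function (Corollary~\ref{cor}). For every other update, the errors of the conditional gradient procedure alone can make $M_k$ singular. The Bogle--Perkins update corresponds to the logarithmic barrier, and it fails precisely where the barrier is infinite (Theorem~\ref{thm:bp}). For rank-one updates of blocks with two or more rows, only a finite-dimensional family is stable, up to higher-order terms (Theorem~\ref{thm:class}). This family contains both of Broyden's updates \cite{Broyden65}.

Some of the tools have precedents. Bregman divergences appear in the analysis \cite{BN} and the design \cite{KO} of positive definite updates, and their relation to steps in a Hessian metric is known from mirror descent \cite{GWS}. Lemma~\ref{lem:weight} is a relative of Kakutani's characterization of Euclidean norms by projections \cite{Kakutani}. The use of closed loops goes back to Carath\'eodory's accessibility argument. The closest result of that kind known to us is an example of Barakat et al.\ \cite{Barakat}, in which a nonzero circulation of a non-Hessian metric forces linear regret for online gradient descent.

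Section~\ref{sec:alg} states the method and proves convergence. Section~\ref{sec:nec} proves the converse results. Section~\ref{sec:bp} treats the Bogle--Perkins update and other examples.
\\[2mm]
\noindent{\bf Notation:} Norms are Euclidean for vectors and spectral for matrices. The canonical vectors are $\mathbf e_i$, and $(x)_i$ is the $i$-th component of $x$. We write $Df(B)[H]$ for a directional derivative. Smooth means $C^\infty$.

\section{The algorithm and its local convergence}\label{sec:alg}

\subsection{GIQN-CondG method with secant updates}

Partition the equations into groups. A group of $l$ equations that involves $m$ variables determines an $l\times m$ \emph{block}, and both $F'$ and $M_k$ vanish outside the blocks. Row-wise updates have $l=1$, while dense rank-one updates have $l=m=n$.

Let $\U\subset\R^{l\times m}$ be open and convex. A \emph{rule} on $\U$ is an update
\begin{equation}\label{rule}
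B^+=B+(z-Bp)\,v(B,p,z)^T .
\end{equation}
Here $v$ is smooth near every triple $(B,p,Bp)$ with $B\in\U$ and $p\ne0$. It satisfies $\ip vp=1$ and $v(B,tp,tz)=v(B,p,z)/t$ for $t\ne0$. Thus $B^+p=z$. A block with $p=0$ is left unchanged.

Put $\bar v(B,p)=v(B,p,Bp)$. The rule has \emph{weight} $W$ if
\begin{equation}\label{weight}
\bar v(B,p)=\frac{W(B)p}{\ip p{W(B)p}},
\end{equation}
where $W(B)$ is symmetric, positive definite and smooth in $B$. A weight is unique up to a positive scalar function. We single out two types of rules.
\begin{description}
\item[Type H.] $l=1$, $B=b^T$, and $\nabla^2\phi(b)^{-1}$ is a weight for some smooth $\phi$ on $\U$.
\item[Type Q.] Some weight satisfies $\ip p{W(B)p}=q(p,Bp)$, where $q$ is a fixed quadratic form on $\R^{m+l}$.
\end{description}
A rule is \emph{stable at} $A\in\U$ if there are $K,\delta>0$ with the following property. Whenever $\|B_0-A\|\le\delta$, successive updates with arbitrary data of the form $(p,Ap)$ are defined and satisfy $\|B_k-A\|\le K\|B_0-A\|$. It is \emph{stable} if this holds at every $A\in\U$.

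With a rule attached to each block, the method of \cite{GO} reads as follows.

\medskip\hrule\smallskip
\noindent{\bf GIQN-CondG method}
\smallskip\hrule
\begin{description}
\item[(S.0)] Take $x_0\in C$, $M_0$, $\alpha\in(0,1/2)$, $\sigma\in(0,1)$, tolerances $\theta_k>0$, forcing terms $c_k\ge0$ and a summable sequence $\eta_k>0$. Set $k=0$.
\item[(S.1)] If $F(x_k)=0$, stop. Otherwise, if $M_k$ is singular, declare a \emph{breakdown}.
\item[(S.2)] Find $s_k$ with $M_ks_k=-F(x_k)+r_k$ and $\|r_k\|\le c_k\|F(x_k)\|$. Put $y_k=x_k+s_k$.
\item[(S.3)] Put $\tilde s_k=s_k$ if $y_k\in C$, and $\tilde s_k=\mathrm{CondG}(y_k,x_k,\theta_k\|s_k\|^2)-x_k$ otherwise.
\item[(S.4)] For $\lambda=1,\sigma,\sigma^2,\dots$, consider the feasible steps among $p=\lambda\tilde s_k$ and $p=-\lambda\tilde s_k$, in this order (only $p=-\lambda s_k$ if $\tilde s_k=0$). Test them first for $\|F(x_k+p)\|\le(1-\alpha(1+\lambda))\|F(x_k)\|$, and then for $\|F(x_k+p)\|\le(1+\eta_k-\alpha\lambda)\|F(x_k)\|$. Let $p_k$ be the first step that passes.
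\item[(S.5)] Put $x_{k+1}=x_k+p_k$. Obtain $M_{k+1}$ by applying \eqref{rule} to each block, with the relevant components of $p_k$ and $F(x_{k+1})-F(x_k)$. Increase $k$ and return to (S.1).
\end{description}
\hrule\smallskip
\noindent{\bf Procedure $\mathrm{CondG}(y,x,\varepsilon)$}
\smallskip\hrule
\begin{description}
\item[P1.] Find a minimizer $u\in C$ of $\ip{x-y}{u-x}$, and let $g^*$ be the minimum.
\item[P2.] If $g^*\ge-\varepsilon$, return $x$. Otherwise replace $x$ by the point of the segment $[x,u]$ nearest to $y$, and go to P1.
\end{description}
\hrule

\begin{remark}\label{rem}
i) We use only one property of (S.4): if $\|F(x_k+\tilde s_k)\|\le(1-2\alpha)\|F(x_k)\|$, then $p_k=\tilde s_k$.
ii) The procedure is finite for $\varepsilon>0$; see \cite{Jaggi}. By the stopping test, its output $x$ satisfies $\|x-u\|^2\le\|y-u\|^2+2\varepsilon$ for all $u\in C$.
iii) Schubert's update is of type H with $\phi=\|b\|^2/2$. Broyden's good and bad updates, in which $v$ is parallel to $p$ and to $B^Tz$, are of type Q with $q=\|p\|^2$ and $q=\|z\|^2$, respectively.
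\end{remark}

\subsection{Local convergence analysis}

We first construct a Lyapunov function for each of the two types. Throughout the paper, $E=B-A$.

\begin{lemma}\label{lem:V}
Let a rule be of type H or Q, and let $A\in\U$. There are $\gamma>0$ and a smooth function $V$ near $A$, bounded above and below by positive multiples of $\|E\|^2$, with the following property. If $\|z-Ap\|\le\varsigma\|p\|$, and $\|E\|$ and $\varsigma$ are small, then
\begin{equation}\label{V}
\sqrt{V(B^+)}\le\sqrt{V(B)}+O(\varsigma),\qquad V(B^+)\le V(B)-\gamma\frac{\|Ep\|^2}{\|p\|^2}+O(\varsigma).
\end{equation}
\end{lemma}
\begin{proof}
Let $\|p\|=1$ and $W_0=W(A)$. We find $V$ such that, for all $u\in\R^l$,
\begin{align}
V(B)&=\tfrac12\tr(EW_0^{-1}E^T)+O(\|E\|^3),\label{V1}\\
DV(B)[u(W(B)p)^T]&=\ip{Ep}u+O(\|E\|\|Ep\|\|u\|).\label{V2}
\end{align}
For type H, take $V=\phi(a)-\phi(b)-\ip{\nabla\phi(b)}{a-b}$, where $A=a^T$. Its gradient is $\nabla^2\phi(b)(b-a)$, so both relations hold.

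For type Q, write $q(p,Ap+u)=\ip p{W_0p}+2\ip{Zp}u+\ip u{Qu}$ with $Q$ symmetric. Then $W(B)=W_0+Z^TE+E^TZ+E^TQE$. Set
\[
R=W_0+Z^TE,\quad \tilde E=ER^{-1},\quad P=I-\tilde EZ^T,\quad V=\tfrac12\tr(\tilde EW_0\tilde E^T).
\]
Relation \eqref{V1} is clear. We have $D\tilde E[up^TR]=Pup^T$ and $\tilde EW_0=PE$, so $DV[up^TR]=\ip{PEp}{Pu}$. Since $W(B)p-R^Tp=O(\|Ep\|)$ and $DV=O(\|E\|)$, relation \eqref{V2} follows.

If $z=Ap$, then $B^+-B=-(Ep)v^T$ with $v=\bar v(B,p)+O(\|Ep\|)$. Taylor's formula, \eqref{V1} and \eqref{V2} give
\[
V(B^+)-V(B)=\Big(-\frac1{\ip p{W_0p}}+\frac1{2\ip p{W_0p}}+O(\|E\|)\Big)\|Ep\|^2\le-\gamma\|Ep\|^2 .
\]
For general $z$, the matrix $B^+$ changes by $O(\varsigma)$. This proves \eqref{V}, because $DV=O(\sqrt V)$ makes both $V$ and $\sqrt V$ Lipschitz near $A$.
\end{proof}

All problems considered below satisfy the following condition.

\begin{assumption}\label{ass}
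$F'$ is $L$-Lipschitz on $C$, $x_*\in C$ is a root of $F$, and $J=F'(x_*)$ is invertible.
\end{assumption}

We call the method \emph{locally convergent} if there is $\delta>0$ such that every run with
\begin{equation}\label{small}
\|x_0-x_*\|\le\delta,\qquad\|M_0-J\|\le\delta,\qquad c_k\le\delta,\qquad\theta_k\le\delta
\end{equation}
avoids breakdown and converges to $x_*$ or stops there. In the next theorem, $x_*$ may lie on the boundary of $C$, and $C$ may have empty interior.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass} hold. Suppose that each rule is of type H or Q on a set containing the corresponding block of $J$. Then there are $K,\delta>0$ such that, under \eqref{small}:
\begin{itemize}
\item[i)] $\|M_k-J\|\le K(\|M_0-J\|+\|x_0-x_*\|)$ and $\|M_k^{-1}\|\le2\|J^{-1}\|$;
\item[ii)] $p_k=\tilde s_k$ and $\|x_{k+1}-x_*\|\le\frac12\|x_k-x_*\|$;
\item[iii)] if $c_k\to0$ and $\theta_k\to0$, the convergence is finite or Q-superlinear.
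\end{itemize}
\end{theorem}
\begin{proof}
Put $h_k=x_k-x_*$. In every block, the data of iteration $k$ satisfy the hypothesis of Lemma~\ref{lem:V} with $\varsigma_k=L\max\{\|h_k\|,\|h_{k+1}\|\}$.

Suppose that (i) and (ii) hold before iteration $k$. Then $\sum_{i<k}\varsigma_i\le2L\|h_0\|$. For small $\delta$, the first inequality in \eqref{V} gives (i) at $k$, with $K$ independent of $k$ and $\delta$. Hence $\|s_k\|=O(\|h_k\|)$. The identity
\[
M_k(y_k-x_*)=(M_k-J)h_k-(F(x_k)-Jh_k)+r_k
\]
and Remark~\ref{rem}(ii) yield
\begin{equation}\label{step}
\|x_k+\tilde s_k-x_*\|=O\big(\|(M_k-J)h_k\|+(\|h_k\|+c_k+\sqrt{\theta_k})\|h_k\|\big).
\end{equation}
The right side is $O(\sqrt\delta)\|h_k\|$. Since $\|F(x)\|$ is comparable to $\|x-x_*\|$ near $x_*$, Remark~\ref{rem}(i) gives (ii) at $k$ for small $\delta$.

Summing the second inequality in \eqref{V} shows that $(M_k-J)p_k=o(\|p_k\|)=o(\|h_k\|)$. Substitute $h_k=h_{k+1}-p_k$ in the first term on the right of \eqref{step}. Under the hypothesis of (iii), this gives $\|h_{k+1}\|\le O(\delta)\|h_{k+1}\|+o(\|h_k\|)$, which proves (iii).
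\end{proof}

\section{The stable rules and the breakdown of the others}\label{sec:nec}

In this section $m\ge3$. We show that, for a rule outside the two types, a slowly turning sequence of steps can increase the error repeatedly.

\subsection{Transport of the error}

Fix $A\in\U$. A \emph{path} is a continuous, piecewise smooth curve $p:[0,1]\to\R^m\setminus\{0\}$. It \emph{transports} $E(0)$ to $E(1)$ if $A+E(t)\in\U$ and
\begin{equation}\label{T}
\dot E=-(E\dot p)\,\bar v(A+E,p)^T,\qquad E(0)p(0)=0 .
\end{equation}
Along a solution, $Ep=0$ and the range of $E$ is constant. The reversed path undoes the transport, and a path inside $\ker E$ leaves $E$ at rest. Replacing $p$ by $-p$ does not change \eqref{T}, so paths can be joined when their ends agree up to sign.

With $E=rX$, the solution $X$ depends smoothly on $r$ and $X(0)$. At $r=0$ it solves the linear \emph{frozen equation}
\begin{equation}\label{frozen}
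\dot X=-(X\dot p)\,\bar v(A,p)^T .
\end{equation}

The next lemma relates transport to actual updates.

\begin{lemma}\label{lem:euler}
Let $E(t)$ solve \eqref{T} on $[0,1]$, and let $\omega\in[0,1]$. Starting from $A+E(0)$, apply the rule with the data $(d_k,Ad_k)$, where $d_k=p((k+1)\omega/N)$ and $0\le k<N$. As $N\to\infty$, the errors $E_k$ satisfy $E_k=E(k\omega/N)+O(1/N)$ and $E_kd_k=O(1/N)$, uniformly in $k$ and $\omega$.
\end{lemma}
\begin{proof}
Put $d_{-1}=p(0)$. The initial condition and the secant equation give $E_kd_{k-1}=0$. As long as $E_k$ stays near the solution curve, we therefore have $E_kd_k=E_k(d_k-d_{k-1})=O(1/N)$ and
\[
E_{k+1}=E_k-E_k(d_k-d_{k-1})\,\bar v(A+E_k,d_{k-1})^T+O(N^{-2}).
\]
This is Euler's scheme for \eqref{T}, and the discrete Gronwall inequality applies.
\end{proof}

Fix $p_*\ne0$, taking $p_*=a$ when $l=1$ and $A=a^T\ne0$. A \emph{circuit} is a path from $p_*$ to $\pm p_*$. We call $A$ \emph{leaky} if circuits transport some matrices $E_i\to0$ to matrices that converge to a nonzero limit. By Lemma~\ref{lem:euler}, stability at $A$ implies $\|E(1)\|\le K\|E(0)\|$ for every transport with $\|E(0)\|\le\delta$. In particular, it implies that $A$ is not leaky.

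The frozen equation already forces the least-change form.

\begin{lemma}\label{lem:weight}
If $A$ is not leaky, then \eqref{weight} holds at $B=A$ for some symmetric positive definite matrix. If no point of $\U$ is leaky, then the rule has a weight.
\end{lemma}
\begin{proof}
Consider \eqref{frozen} for a single row $\xi^T$. Call two nonzero vectors equivalent if some path carries the first to a positive multiple of the second. This is an equivalence relation, because $p$ can move freely in the connected set $\xi^\perp\setminus\{0\}$.

Given $\xi$, the vectors $\xi$ and $\bar v(A,p)$ with $p\perp\xi$ span $\R^m$. Indeed, a nonzero $p$ orthogonal to all of them would contradict $\ip{\bar v(A,p)}p=1$. Choose $p^1,\dots,p^{m-1}\perp\xi$ that give a basis, and let $\Pi_x$ be the orthogonal projector onto $x^\perp$. An integral curve of the field $x\mapsto\bar v(A,\Pi_xp^j)$ solves \eqref{frozen} with $p=\Pi_xp^j$, as one sees by differentiating $\ip xp=0$. Compose these $m-1$ flows with a dilation. By the inverse function theorem, the class of $\xi$ is open. Hence there is only one class.

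It follows that the group $G$ of linear maps of $H=p_*^\perp$ induced by circuits is transitive on rays. Suppose that $G$ is unbounded. The vectors with bounded orbit form a proper invariant subspace, which must be $\{0\}$. By compactness, there are finitely many circuits such that each unit vector of $H$ is stretched by a factor greater than $3$ by one of them. Fix a unit vector $u\in\R^l$. For some $r_0>0$, one of these circuits then multiplies the norm of $u\xi^T$ under \eqref{T} by a bounded factor greater than $2$, whenever $\xi\in H$ and $0<\|\xi\|\le r_0$. Repeating until the norm exceeds $r_0$ shows that $A$ is leaky.

Therefore $G$ is bounded, and it preserves a Euclidean norm on $H$. Define $|\xi|$ for $\xi\in\R^m$ by carrying $\xi$ into $H$ along a path that ends at $p_*$. Two such paths differ by a circuit, so $|\xi|$ is well defined. It is a Euclidean norm on every hyperplane. As $m\ge3$, any two vectors lie in a hyperplane, so $|\cdot|$ is a norm that satisfies the parallelogram law. Thus $|\xi|^2=\ip\xi{W^{-1}\xi}$ with $W$ positive definite. This quantity is constant along \eqref{frozen}, so $\ip\xi{W^{-1}\bar v(A,p)}=0$ whenever $\xi\perp p$. This proves \eqref{weight} at $A$.

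Finally, \eqref{weight} says that $2\bar v=\nabla_p\log\ip p{Wp}$. Normalizing $W_{11}=1$ and integrating from $\mathbf e_1$ shows that $W$ is smooth in $B$.
\end{proof}

Assume now that the rule has a weight, and put $g=W^{-1}$. A linear change of variables $p\mapsto Pp$, $B\mapsto BP^{-1}$ preserves stability and leakiness, so we may arrange that $g(A)=I$. Put
\[
T_u(x;y,w)=\ip{Dg(A)[ux^T]\,y}{w},\qquad u\in\R^l,\quad x,y,w\in\R^m .
\]

For $\nu\in\{1,2\}$, a \emph{$\nu$-frame} is a $\nu\times m$ matrix $X$ with orthonormal rows $\xi_i^T$. A \emph{rotation} moves one row along $\xi_i\cos t+d\sin t$, where $d\in\ker X$ is a unit vector. It solves \eqref{frozen} with $p=\dot\xi_i$. Since $p$ can be changed within $\ker X$, every finite chain of rotations is a solution of \eqref{frozen}. A closed chain is called a \emph{loop}. Any two frames are joined by a chain. For $\nu=2$, first make $\xi_2$ orthogonal to the target of $\xi_1$, then move $\xi_1$, and then move $\xi_2$.

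The next lemma restricts the derivative of the weight.

\begin{lemma}\label{lem:loop}
The following hold for every $u\in\R^l$.
\begin{itemize}
\item[i)] If $A$ is not leaky, then $\oint T_u(\dot\xi_1;\xi_1,\xi_1)\,dt=0$ on every loop of $1$-frames.
\item[ii)] If $l\ge2$ and the rule is stable at $A$, then $\oint T_u(\dot\xi_1;\xi_2,\xi_2)\,dt=0$ on every loop of $2$-frames.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U\subset\R^l$ be a subspace of dimension $\nu$. Let $\mathcal E$ be the set of matrices $E$ with range $U$ and $Ep_*=0$, and let $\vol E$ be the product of the nonzero singular values. The frozen equation preserves $EE^T$. So a circuit $\Gamma$ multiplies the volume of $rE$ by
\[
1+r\kappa_\Gamma(E)+O(r^2),
\]
uniformly on compact subsets of $\mathcal E$, where $\kappa_\Gamma$ is continuous.

Write $E=\Lambda X$, where $X$ is a frame and the columns $u_i$ of $\Lambda$ form a basis of $U$. Let $\Gamma$ realize a loop based at $X$. We claim that
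\begin{equation}\label{I}
2\kappa_\Gamma(E)=\mathcal I(\Lambda):=\sum_{i,j\le\nu}\oint T_{u_i}(\dot\xi_i;\xi_j,\xi_j)\,dt .
\end{equation}
Indeed, the solution of \eqref{T} that starts at $rE$ has the form $r\Lambda X_r(t)$. Put $g_r=g(A+r\Lambda X_r)$. By \eqref{weight} and $X_rp=0$, we have $\dot X_rg_rX_r^T=0$. Hence
\[
\frac d{dt}\log\det(X_rg_rX_r^T)=\tr\big[(X_rg_rX_r^T)^{-1}X_r\dot g_rX_r^T\big]=r\sum_{i,j}T_{u_i}(\dot\xi_i;\xi_j,\xi_j)+O(r^2).
\]
Since $X_r(1)=X+O(r)$, replacing $g_r$ by $I$ changes the two end values of the logarithm by the same amount, up to $O(r^2)$. As $\vol(\Lambda X_r)^2=\det(\Lambda^T\Lambda)\det(X_rX_r^T)$, the claim follows.

Suppose that for every basis $\Lambda$ of $U$ some loop has $\mathcal I(\Lambda)\ne0$. We may reverse a loop. We may also move its base point by adding a chain and its reverse, which does not change $\mathcal I$. So each $E\in\mathcal E$ admits a circuit with $\kappa_\Gamma(E)>0$. For $c>0$, cover the compact set $\{E\in\mathcal E:\|E\|=1,\ \vol E\ge c\}$ by finitely many sets $\{\kappa_\Gamma>0\}$. This gives $r_0,\kappa_0>0$ such that every $E\in\mathcal E$ with $\|E\|\le r_0$ and $\vol E\ge c\|E\|^\nu$ is transported by a circuit to some $E'$ with
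\begin{equation}\label{pump}
\vol E'\ge(1+\kappa_0\|E\|)\vol E,\qquad\|E'\|\le2\|E\| .
\end{equation}

i) For $\nu=1$ and $c=1$, repeated use of \eqref{pump} makes $A$ leaky. So every line $U$ has a basis for which $\mathcal I$ vanishes on all loops, which proves (i).

ii) Let $\nu=2$ and $c=K^{-2}$, with $K$ the stability constant. Start from a matrix whose two singular values equal $r$, where $r\le\delta$ and $Kr\le r_0$. By stability and induction, all later matrices have $\vol E\ge r^2$ and $r\le\|E\|\le Kr$. So \eqref{pump} applies indefinitely, which contradicts $\vol E\le K^2r^2$. Hence every plane $U$ has a basis for which $\mathcal I$ vanishes on all loops. By (i), this means
\[
\oint\big[T_{u_1}(\dot\xi_1;\xi_2,\xi_2)+T_{u_2}(\dot\xi_2;\xi_1,\xi_1)\big]dt=0 .
\]
Replacing $\xi_2$ by $-\xi_2$ changes the sign of the second term only, so each term integrates to zero. Exchanging the rows and using linearity in $u$ proves (ii).
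\end{proof}

\subsection{Classification}

We now integrate the conditions of Lemma~\ref{lem:loop}.

\begin{theorem}\label{thm:class}
Consider a rule on $\U\subset\R^{l\times m}$, where $m\ge3$.
\begin{itemize}
\item[i)] For $l=1$, the following are equivalent: the rule is stable; no point of $\U$ is leaky; the rule is of type H.
\item[ii)] For $l\ge2$, the rule is stable if and only if it is of type Q.
\end{itemize}
\end{theorem}
\begin{proof}
Both types are stable by Lemma~\ref{lem:V} with $\varsigma=0$. Conversely, suppose that no point is leaky, so that the rule has a weight. Fix $A$ and $u$, normalize $g(A)=I$, and put
\[
[x,y]=Dg(A)[ux^T]y-Dg(A)[uy^T]x .
\]
Lemma~\ref{lem:loop}(i), applied to small geodesic triangles, shows that the form $T_u(\mathrm d\xi;\xi,\xi)$ is closed on the unit sphere. This means that $\ip{[x,y]}\xi=0$ when $\xi\perp x,y$, so $[x,y]\in\mathrm{span}\{x,y\}$.

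Therefore $[x,\cdot]$ induces a scalar $\tau(x)$ on $\R^m/\R x$. This scalar is linear in $x$, because $(m-1)\tau(x)=\tr[x,\cdot]$. The vector $[x,y]-\tau(x)y+\tau(y)x$ lies in $\R x\cap\R y$, and hence
\begin{equation}\label{tau}
[x,y]=\tau(x)y-\tau(y)x .
\end{equation}

i) Take $u=1$ and return to the original variables. In terms of the forms $\vartheta_j=\sum_ig_{ji}\,\mathrm db_i$, identity \eqref{tau} at all points says that $\mathrm d\vartheta_j=\tau\wedge\vartheta_j$. The $1$-form $\tau$ is smooth by the trace formula. Differentiating gives $\mathrm d\tau\wedge\vartheta_j=0$ for $m\ge3$ independent forms $\vartheta_j$, so $\mathrm d\tau=0$. Since $\U$ is convex, $\tau=\mathrm d\psi$. The forms $e^{-\psi}\vartheta_j$ are closed, so the symmetric matrix $e^{-\psi}g$ is a Jacobian matrix, and hence a Hessian. The rule is of type H.

ii) Let the rule be stable. By \eqref{tau}, the trilinear form
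\[
S(x,y,w)=T_u(x;y,w)-\tau(x)\ip yw
\]
is symmetric. By Lemma~\ref{lem:loop}(ii), $\oint S(\dot\xi_1,\xi_2,\xi_2)\,dt=0$ on all loops.

Take orthonormal $x,y,w$. Let $\xi_1$ traverse a small equilateral geodesic triangle centered at $w$ in the unit sphere of their span. Along each side, let $\xi_2$ be a constant unit normal to that side within the span. At the corners, rotate $\xi_2$ with $\xi_1$ at rest. Dividing by the side length and shrinking the triangle gives
\[
\sum_{k=0}^2S(x_{t_k},y_{t_k},y_{t_k})=0,\qquad t_k=t+\frac{2\pi k}3,\quad x_t+\mathrm iy_t=e^{-\mathrm it}\zeta,\quad\zeta=x+\mathrm iy,
\]
for every $t$. The sum equals $-\frac34\mathrm{Re}\,[e^{-3\mathrm it}S(\zeta,\zeta,\zeta)]$. Thus the cubic $S(\zeta,\zeta,\zeta)$ vanishes on the complex cone $\sum_j\zeta_j^2=0$, and it is divisible by the irreducible polynomial $\sum_j\zeta_j^2$. Write $S(x,x,x)=3\ip cx\|x\|^2$. Polarization gives
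\[
T_u(x;w,w)=(\tau(x)+\ip cx)\|w\|^2\qquad\text{for }w\perp x .
\]
The scalar factor is linear in $x$. It is also linear in $u$, because the left side is.

Put $f(B,p)=\ip p{W(B)p}$, and recall that $DW(A)=-Dg(A)$ in the normalized variables. We have shown that there is a $1$-form $\beta$ on $\U$ such that
\begin{equation}\label{beta}
D_B\log f(B,p)[H]=\beta_B(H)\qquad\text{whenever }Hp=0,\ p\neq0 .
\end{equation}
This statement does not depend on the normalization, and it shows that $\beta$ is smooth. Any two rank-one matrices $H$ have a common null vector $p$, so $\beta$ is closed. Write $\beta=\mathrm d\psi$ and replace $W$ by $e^{-\psi}W$. Then $f(\cdot,p)$ is constant on each convex slice $\{B\in\U:Bp=z\}$. Hence $f(B,p)=q(p,Bp)$, where $q$ is smooth on the open connected image of the submersion $(B,p)\mapsto(p,Bp)$.

Fix $(p,z)$ in this image, and let $p'$ be independent of $p$. For each $B$ in the slice, $q(p+tp',z+tBp')=f(B,p+tp')$ is quadratic in $t$. So the cubic form $D^3q(p,z)$ vanishes at $(p',Bp')$. As $B$ ranges over the slice, $Bp'$ fills an open set. The cubic form therefore vanishes on $\{p'\}\times\R^l$, and by density it vanishes identically. Thus $q$ is a polynomial of degree at most two. Being homogeneous of degree two, it is a quadratic form.
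\end{proof}

\subsection{Breakdown of the method}

It remains to show that the harmful steps can occur in a run. The next lemma produces them through the residuals $r_k$.

\begin{lemma}\label{lem:steer}
Let Assumption~\ref{ass} hold with $x_*\in\operatorname{int}C$, and let $c>0$. Let $d_0,\dots,d_{N-1}\in\R^n$ depend continuously on $\omega\in[0,1]$. Put $\bar M_0=M_0$, and let $\bar M_{k+1}$ be the update of $\bar M_k$ with the data $(d_k,Jd_k)$. Suppose that the update formulas are continuous near these data, that
\[
\|(\bar M_k-J)d_k\|<c\|Jd_k\|\qquad(0\le k<N),
\]
and that $\det\bar M_N$ has opposite signs at $\omega=0$ and $\omega=1$. Then some runs with $c_k\equiv c$, started from $M_0$ and from points arbitrarily close to $x_*$, break down.
\end{lemma}
\begin{proof}
Put $d_N=d_0$, $x_k=x_*-t^{k+1}d_k$ and $s_k=x_{k+1}-x_k$. Define $M_k$ by updating along these points, and put $r_k=M_ks_k+F(x_k)$. As $t\to0$, the secant data divided by $t^{k+1}$ tend to $(d_k,Jd_k)$. Hence, uniformly in $\omega$,
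\[
M_k\to\bar M_k,\qquad t^{-k-1}F(x_k)\to-Jd_k,\qquad t^{-k-1}r_k\to(\bar M_k-J)d_k .
\]
For small $t$, the points are feasible, the residuals are admissible, and Remark~\ref{rem}(i) applies. So the points form a run until a singular matrix appears. By the intermediate value theorem, $\det M_N=0$ for some $\omega$.
\end{proof}

For row-wise rules, either source of inexactness in the method is enough to cause a breakdown.

\begin{theorem}\label{thm:break}
Consider a rule with $l=1$, $m\ge3$ and $0\notin\U$ that is not of type H. There is an invertible linear map $F(x)=Jx$ on $\R^{m+4}$, with first row $(a^T,0)$ and $a^T\in\U$, for which the following hold when the rule updates the first row and Schubert's formula updates the others.
\begin{itemize}
\item[i)] If $0\in\operatorname{int}C$ and $c_k\equiv c>0$, then some runs with $(x_0,M_0)$ arbitrarily close to $(0,J)$ break down.
\item[ii)] There is a convex compact set $C\ni0$ for which the same is true with $r_k\equiv0$, for every constant tolerance $\theta_k\equiv\theta>0$.
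\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:class}, some $a^T$ is leaky. So circuits transport vectors $\xi_i\to0$ to vectors that tend to some $\bar\xi\ne0$, and $\bar\xi\perp p_*=a$. Choose $w$ with $\ip aw=1$ and $\ip{\bar\xi}w=-2$. In $\R^m\times\R\times\R^3$, put $\hat w=(w,1,0)$ and $\mathbb H=\hat w^\perp$. Let the other rows of $J$ be a basis of $\mathbb H$, treated as dense rows. They are taken exact in $M_0$, and so they never change. A matrix $M$ with these rows and first row $(b^T,0)$ satisfies
\[
M\hat w=\ip bw\mathbf e_1,\qquad\det M=\ip bw\det J .
\]

i) Start from $b_0=a+\xi_i$ and use the directions of Lemma~\ref{lem:euler}, padded with zeros. For large $i$ and $N$, the number $\ip{b_N}w$ is close to $1$ at $\omega=0$ and close to $-1$ at $\omega=1$. Lemma~\ref{lem:steer} applies.

ii) For each large $i$, fix $N$ as above and choose $\omega$ with $\ip{b_N}w=0$. Stop at the first singular matrix, and delete the updates that change nothing. We obtain directions $d_0,\dots,d_{N-1}\in\R^m$ with
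\[
\ip{b_N}w=0,\qquad\ip{b_k}w\ne0,\qquad\ip{b_k-a}{d_k}\ne0\qquad(k<N).
\]

We first construct the iterates. Split $\mathbb H=\mathbb H'\oplus\R^3$ orthogonally, where $\mathbb H'=\{(d,-\ip wd,0):d\in\R^m\}$. Let $\tilde d_k\in\mathbb H'$ have norm $4^{-i}$ and first component parallel to $d_k$. Put $t_k=t^{3^k}$, where $t=t(i)>0$ is small. Take $x_N$ in the summand $\R^3$ with $\|x_N\|=t_N$. For $k=N-1,\dots,0$, choose a unit vector $o_k\in\tilde d_k+\R^3$ that is orthogonal to $x_{k+1}$ and at distance at least $1/(10N)$ from $o_{k+1},\dots,o_{N-1}$. Set
\[
x_k=x_{k+1}-t_ko_k,\qquad u_k=x_{k+1}+(1-\|x_{k+1}\|^2)^{1/2}o_k .
\]
By induction, $t_k\le\|x_k\|\le2t_k$, and the unit vectors $-x_k/\|x_k\|$ and $u_k$ both equal $o_k+O(t^2)$. In particular, the $\mathbb H'$-component of $x_{k+1}/\|x_{k+1}\|$ has norm at most $1/2$. The unit vectors of $\tilde d_k+\R^3$ orthogonal to $x_{k+1}$ thus form a circle of radius greater than $1/2$. It cannot be covered by $N$ balls of radius $1/(10N)$, so $o_k$ exists. Note that $x_{k+1}$ is the point of $[x_k,u_k]$ nearest to the origin.

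Let $C$ be the closed convex hull of the ball of radius $1/2$ in $\mathbb H$ and the points $u_k$, for all $k$ and $i$. We take each $t(i)$ so small that the $\mathbb H'$-components of its points $u_k$ have norms between $0.9\cdot4^{-i}$ and $1.1\cdot4^{-i}$. The points that belong to other values of $i$ are then at distance at least $4^{-i}/2$ from $o_k$. Consequently, for small $t(i)$, the point $u_k$ is the unique minimizer of $\ip{x_k}\cdot$ on $C$.

We now check that the $x_k$ are the iterates for every $\theta\in[1/i,i]$, provided that $t(i)$ is small. With $r_k=0$, we have $M_ky_k=(M_k-J)x_k$. So $y_k$ is a multiple of $\hat w$, and it is nonzero because $\ip{b_k-a}{d_k}\ne0$. Hence $y_k\notin C$ and $t_k\le\|s_k\|=O(t_k)$. Since $y_k\perp\mathbb H$, the CondG procedure behaves as if its target were the origin. At $x_k$, it selects $u_k$ and finds $g^*\le-t_k/2<-\theta\|s_k\|^2$, so it moves to $x_{k+1}$. There it finds
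\[
g^*\ge-2\|x_{k+1}\|\ge-4t_k^3\ge-\theta\|s_k\|^2,
\]
and stops. The step $t_ko_k$ is accepted by Remark~\ref{rem}(i), and the update produces $b_{k+1}$. Finally, $M_N$ is singular and $F(x_N)\ne0$. Taking $t(i)\to0$ completes the proof.
\end{proof}

Theorems~\ref{thm:conv} and \ref{thm:break} together answer the question of the introduction.

\begin{corollary}\label{cor}
Consider a rule with $l=1$, $m\ge3$ and $0\notin\U$. Use it for rows whose values at $x_*$ lie in $\U$, and use Schubert's formula for any other rows. The method is locally convergent for all such problems satisfying Assumption~\ref{ass} if and only if the rule is of type H. This remains true if only runs with $r_k\equiv0$ are admitted.
\end{corollary}

\section{The Bogle--Perkins update and other examples}\label{sec:bp}

Let $S_i$ be the set of free positions in row $i$. We update every row by \eqref{row} with $W=\diag(b_j^2)$, and leave it unchanged if the denominator vanishes.

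\begin{theorem}\label{thm:bp}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[i)] If $J_{ij}\ne0$ for all $i$ and all $j\in S_i$, then the conclusions of Theorem~\ref{thm:conv} hold.
\item[ii)] If $J_{ih}=0$ for some $h\in S_i$, and $x_*\in\operatorname{int}C$, then for every $\delta>0$ some run satisfying \eqref{small} breaks down.
\item[iii)] In case (ii), suppose that $F(x)=J(x-x_*)+(x-x_*)_h^2\,\mathbf e_i$. Then, with $M_0=J$ and $r_0=0$, the method breaks down after one iteration for some $x_0$ arbitrarily close to $x_*$.
\end{itemize}
\end{theorem}
\begin{proof}
i) On each open orthant, the rule is of type H with $\phi(b)=-\sum_j\log|b_j|$.

ii) Since $\sum_jJ_{ij}(J^{-1})_{ji}=1$, there is $j$ with $\rho:=J_{ij}(J^{-1})_{ji}>0$. Consider matrices $M$ that agree with $J$ except that $M_{ij}=\mu J_{ij}$ and $M_{ih}=\varepsilon\chi$. Start from $\mu=\chi=1$. For $d=\mathbf e_j/M_{ij}+\beta\mathbf e_h/M_{ih}$, the update with the data $(d,Jd)$ preserves this form and gives
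\[
\mu^+=\frac{1+\mu\beta(\beta-1)}{1+\beta^2},\qquad\chi^+=\chi\,\frac{1-\beta+\beta/\mu}{1+\beta^2}.
\]
These formulas do not involve $\varepsilon$. Moreover,
\[
\det M/\det J=1+(\mu-1)\rho+\varepsilon\chi(J^{-1})_{hi}.
\]

Steps with $\beta=-2$ give $\mu^+=(1+6\mu)/5$ and keep $\chi>0$. Repeat them until $\mu$ is large, and then take one step with $\beta\in[1/2,2]$. At the ends of this interval, $\mu^+$ equals $(4-\mu)/5$ and $(1+2\mu)/5$. So the final determinant changes sign if $\mu$ is large and $\varepsilon$ is small.

At every step, $\|(M-J)d\|=|1+\beta-1/\mu|$ is independent of $\varepsilon$, whereas $\|d\|\to\infty$ as $\varepsilon\to0$. Fix $\varepsilon\le\delta$ so small that $\|(M-J)d\|<\delta\|Jd\|$ throughout. Then replace the zero components of the directions by a sufficiently small nonzero number. The strict inequalities persist, the other rows stay exact, and all denominators become positive. Lemma~\ref{lem:steer} now applies.

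iii) Let $x_*=0$, and take $j$ as above. Put $p=t\mathbf e_h+\omega t^2(J^{-1})_{ji}\mathbf e_j$ with $\omega\in[1/2,2]$. Let $x_0=F^{-1}(-Jp)$, using the local inverse of $F$. Then $s_0=p$ and $x_0+p=O(t^2)$, so this step is accepted for small $t$. The secant residual is $F(x_1)=(-t^2+O(t^3))\mathbf e_i\ne0$. Only the entry $(i,j)$ changes, and it changes by $(F(x_1))_i/(p)_j$. Hence $\det M_1/\det J=1-(1+O(t))/\omega$, which vanishes for some $\omega$.
\end{proof}

We end with some explicit examples and with the limits of the results.

\begin{remark}
i) The Bogle--Perkins update can also break down when $M_0=F'(x_0)$. On $C=[0,1]^{10}$, let $(F(x))_1=(x)_1+\sum_{j\ge2}(x)_j^3$ and $(F(x))_j=(x)_j$ for $j\ge2$. From $x_0=(27t^3,t,\dots,t)$ with $t$ small, the Newton step $(-9t^3,-t,\dots,-t)$ is feasible and accepted. The entry $(1,1)$ becomes $1-18t^3\cdot9t^3/(162t^6)=0$, so the first column of $M_1$ vanishes.

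ii) Two natural safeguards against zero entries behave very differently. For $\epsilon>0$, the weight $\diag(b_j^2+\epsilon)$ is of type H on all of $\R^m$, so Theorem~\ref{thm:conv} applies at every regular root. The weight $\diag(b_j^2+\epsilon\|b\|^2)$ is not of type H on any open set when $m\ge3$, so Theorem~\ref{thm:break} applies. Indeed, the ratio of the first two diagonal entries of a diagonal Hessian cannot depend on $b_3$.

iii) The dense rule with $v$ parallel to $p+B^Tz$ is of type Q. In contrast, for $n\ge3$ the average of Broyden's good and bad matrices is unstable at every invertible $A$ that is not a multiple of an orthogonal matrix. By Lemma~\ref{lem:weight}, stability would make $\|p\|^2\|Ap\|^2$ the square of a quadratic form.

iv) The restriction $m\ge3$ is needed. For $l=1$ and $m=2$, the rule with $v$ parallel to $((p)_1^3,(p)_2^3)$ has no weight, yet it never increases the $\ell_4$-norm of the error.

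v) For $l\ge2$, we have proved that rules outside type Q are unstable, but not that they cause a breakdown. The runs in Theorems~\ref{thm:break} and \ref{thm:bp} are worst cases and use no restarts. We do not know which rules are locally convergent when the linear systems are solved exactly and the constraints are inactive.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ACSS} R. Andreani, R.M. Carvalho, L.D. Secchin and G.N. Silva. Convergence of quasi-Newton methods for solving constrained generalized equations. \emph{ESAIM Control Optim. Calc. Var.} 28 (2022).
\bibitem{Barakat} A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373 (2026).
\bibitem{BP} I.D.L. Bogle and J.D. Perkins. A new sparsity preserving quasi-Newton update for solving nonlinear equations. \emph{SIAM J. Sci. Statist. Comput.} 11 (1990), 621--630.
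\bibitem{Broyden65} C.G. Broyden. A class of methods for solving nonlinear simultaneous equations. \emph{Math. Comp.} 19 (1965), 577--593.
\bibitem{Broyden71} C.G. Broyden. The convergence of an algorithm for solving sparse nonlinear systems. \emph{Math. Comp.} 25 (1971), 285--294.
\bibitem{BDM} C.G. Broyden, J.E. Dennis and J.J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.} 12 (1973), 223--245.
\bibitem{BN} R.H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.} 26 (1989), 727--739.
\bibitem{DW} J.E. Dennis and H.F. Walker. Convergence theorems for least-change secant update methods. \emph{SIAM J. Numer. Anal.} 18 (1981), 949--987.
\bibitem{GM} M.L.N. Gon\c calves and J.G. Melo. A Newton conditional gradient method for constrained nonlinear systems. \emph{J. Comput. Appl. Math.} 311 (2017), 473--483.
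\bibitem{GO1} M.L.N. Gon\c calves and F.R. Oliveira. An inexact Newton-like conditional gradient method for constrained nonlinear systems. arXiv:1705.07684 (2017).
\bibitem{GO} M.L.N. Gon\c calves and F.R. Oliveira. On the global convergent of an inexact quasi-Newton conditional gradient method for constrained nonlinear systems. arXiv:1806.01669 (2018).
\bibitem{GWS} S. Gunasekar, B. Woodworth and N. Srebro. Mirrorless mirror descent: a natural derivation of mirror descent. \emph{Proc. AISTATS} (2021).
\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{Proc. ICML} (2013), 427--435.
\bibitem{Kakutani} S. Kakutani. Some characterizations of Euclidean space. \emph{Japan. J. Math.} 16 (1939), 93--97.
\bibitem{KO} T. Kanamori and A. Ohara. A Bregman extension of quasi-Newton updates I: an information geometrical framework. arXiv:1010.2847 (2010).
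\bibitem{Martinez} J.M. Mart\'\i nez. Local convergence theory of inexact Newton methods based on structured least change updates. \emph{Math. Comp.} 55 (1990), 143--167.
\bibitem{Marwil} E. Marwil. Convergence results for Schubert's method for solving sparse nonlinear equations. \emph{SIAM J. Numer. Anal.} 16 (1979), 588--604.
\bibitem{MPT} B. Morini, M. Porcelli and Ph.L. Toint. Approximate norm descent methods for constrained nonlinear systems. \emph{Math. Comp.} 87 (2018), 1327--1351.
\bibitem{Schubert} L.K. Schubert. Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian. \emph{Math. Comp.} 24 (1970), 27--30.
\end{thebibliography}
\end{document}
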